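# Delay and the limits of decoupling for a multi-user system under distributed opportunistic scheduling in a time dependent channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ identical buffered users with Poisson arrivals share a collision channel. Each user sees an independent copy of a fixed finite-state Markov channel, and transmits when its capacity exceeds a threshold whose exceedance probability is $1/K$. The usual analysis assumes a constant collision probability and treats the queues as independent.

In this work, we find the stationary mean delay of the true system up to a factor $1+o(1)$ as $K\to\infty$. The result is uniform over relative spare capacities $K^{-C_0}\le\varepsilon\le1-1/C_0$, for any fixed $C_0$. The delay equals the decoupled prediction multiplied by an explicit ratio of Bessel functions.

We also find the joint limit law of the queues. In this range of loads, decoupling is asymptotically correct if and only if $K^2\varepsilon\to\infty$, although the collision probability becomes constant throughout. When $\varepsilon$ is of order $K^{-2}$, the queue lengths are independent exponentials multiplied by a common generalized inverse Gaussian factor. When $K^2\varepsilon\to0$, the prediction is too small by an unbounded factor, and the correlation between two queues tends to $1/3$.

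## 1 Introduction

Threshold scheduling exploits multi-user diversity without a central scheduler. Its cost is that the queues interact: a user with an empty buffer is silent, so everyone else is served faster.

Shmuel, Cohen and Gurewitz [1] studied this system over a Gilbert–Elliott channel. They observed numerically that the collision probability behaves like a constant, and proposed to replace the system by $K$ independent $M/M/1$ queues. They left the true delay undetermined. They also asked whether the $M/M/1$ description survives channel memory when the threshold is set from the stationary channel law.

We answer both questions for large $K$, under the load assumption (A) of Section 4. The main difficulty comes from the choice of threshold. At exceedance probability $1/K$, silencing one user leaves the total throughput unchanged. Close to capacity, the backlog is therefore held up only by slots in which at least two buffers are empty together. These slots change the throughput by order $K^{-2}$, which a mean-field limit does not resolve.

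Section 2 reviews earlier work, Section 3 collects tools, and Section 4 defines the model. Section 5 states the results and Section 6 derives them from five lemmas. The longer proofs are in the appendices.

### 1.1 Main Contributions

- Theorem 1 gives one asymptotically exact delay formula, valid from moderate load up to any polynomially small distance from capacity.
- Theorem 2 gives the joint law of the queues in this range, and locates the failure of decoupling at spare capacity $K^{-2}$. A fixed amount of channel memory changes none of the limits.

## 2 Related Work

### 2.1 Queueing system

The threshold rule goes back to Qin and Berry [2]. Without channel memory it is buffered slotted ALOHA, whose stability was first studied in [3]. Sidi and Segall [4] computed the delay for two identical users. For more users, approximate models are used [1, 4, 5]. The constant collision probability assumption is familiar from [6].

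The closest rigorous result is that of Bordenave, McDonald and Proutière [7]. They prove a mean-field limit for slotted ALOHA, with stationary independence at a fixed load when the limiting dynamics is globally stable. Part (i) of our Theorem 2 is the Markov-channel counterpart of that result. Related limits for carrier sensing appear in [8]. In [9], decoupling fails for a backoff protocol because the mean-field dynamics oscillates, which is a different mechanism from ours. We know of no earlier determination of the delay when the load approaches capacity jointly with $K\to\infty$.

### 2.2 Limit laws for reflected particles

Near capacity, the empirical law of the queues approximately solves a heat equation whose drift is its own boundary value. Calvez and Meunier [10] showed that, at critical mass, this equation has a one-parameter family of exponential equilibria, and that solutions converge to one of them.

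Baker, Hambly and Jettkant [11] studied the associated Brownian particles. They proved a mean-field limit and showed that the finite critical system breaks down in finite time. Atar [12] obtained related limits for large Jackson networks. These results do not select a law for the free parameter of the exponential family. Here that law is determined by a discrete effect, namely simultaneously empty queues.

Our energy estimate uses the equilibrium-transform characterization of the exponential law (see [13]) and Nash's frequency splitting [14]. The last step is a steady-state drift argument of the kind used in [15].

## 3 Preliminaries

### 3.1 Bounds with high probability

A quantity is *negligible* if it is $O(K^{-d})$ for every $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Following [16], we write $V\prec V'$, or $V=O_\prec(V')$, if for every $\delta>0$ we have $|V|\le K^\delta V'$ w.o.p. All bounds are uniform in the parameters, and $c,C$ denote positive constants.

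Two rules are used throughout.

- Union bounds over polynomially many events are free. All our time intervals have polynomial length, so their endpoints, and integer parameters of polynomial size, may depend on the sample path.
- All our variables have polynomially bounded moments of every order. Hence $\prec$ passes to expectations and conditional expectations, up to negligible terms.

### 3.2 Two inequalities

Freedman's inequality [17] concerns martingale differences bounded by 1, with sum $\Sigma$ and total conditional variance $V$. It states that $\mathbb P(|\Sigma|\ge x,\ V\le y)\le2e^{-x^2/(2x+2y)}$.

Let $V_v\prec1$ be $\mathcal F_{v+1}$-measurable, and let $0\le k\prec1$. Truncating, splitting into residue classes modulo $k+1$, and taking dyadic $y$ gives

$$\sum_v\big(V_v-\mathbb E[V_v|\mathcal F_{v-k}]\big)\prec1+\Big(\sum_v\mathbb E[V_v^2|\mathcal F_{v-k}]\Big)^{1/2}.\tag{3.1}$$

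In particular, $\sum V_v\prec1+\sum\mathbb E[V_v|\mathcal F_v]$ when $V_v\ge0$.

Esseen's inequality [18, XVI.3] states that, for every $L>0$, the Kolmogorov distance from $\mathrm{Exp}(1)$ of a law with characteristic function $\phi$ is at most

$$C\int_{-L}^L\Big|\phi(\xi)-\frac1{1-\mathrm i\xi}\Big|\frac{d\xi}{|\xi|}+\frac CL .$$

### 3.3 The reflected walk

For $f$ on $\{0,1,\dots\}$, put $\nabla f(x)=f(x+1)-f(x)$ and $\nabla f(-1)=0$. Consider the continuous-time walk with generator $\nabla f(x)-\nabla f(x-1)$. Let $f_\tau(x)$ be the probability that, started at $x$, it is at $0$ at time $\tau$. Then

$$f_\tau(x)=P_\tau(x)+P_\tau(x+1),\qquad P_\tau(x)=e^{-2\tau}I_x(2\tau),$$

where $I_x$ is the modified Bessel function of the first kind.

The function $f_\tau$ is nonincreasing, sums to 1, and is at most $C(1+\tau)^{-1/2}$. Its first moment is $O(\sqrt{1+\tau})$, and it is negligible beyond $K^\delta\sqrt{1+\tau}$. Also $f_\tau\le e^{2s}f_{\tau+s}$. The Bessel recurrence gives

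$$|\nabla f_\tau(x)|=\frac{x+1}{\tau}P_\tau(x+1)\le\frac{x+1}\tau f_\tau(x+1).$$

Consequently, for bounded $|y-x|$ and $|\tau'-\tau|\le1$, up to negligible terms,

$$f_{\tau+1}(y)\prec f_{\tau+1}(x),\qquad \nabla f_{\tau'}(y)\prec\frac{f_{\tau+1}(x)}{\sqrt{1+\tau}}.\tag{3.2}$$

For $\tau'<1$, the second bound uses $|\nabla f_{\tau'}|\le f_{\tau'}$.

## 4 Model Description

In slot $t$, user $i$ receives $A_i(t)$ packets. These are independent Poisson variables of mean $\lambda$, independent of the channels. Let $X_i(t)$ indicate that the user's capacity exceeds the threshold. The queue lengths obey

$$Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t),$$

$$D_i=X_i1_{\{Q_i>0\}}\prod_{j\ne i}\big(1-X_j1_{\{Q_j>0\}}\big).$$

The stationary exceedance probability is $p=1/(K+\gamma)$. The threshold of [1] corresponds to $\gamma=0$. A saturated user is served at rate $\mu_0=p(1-p)^{K-1}$, and we write $\lambda=(1-\varepsilon)\mu_0$. For an arbitrary fixed $C_0$, we assume

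$$|\gamma|\le C_0,\qquad K^{-C_0}\le\varepsilon\le1-1/C_0.\tag{A}$$

We work with the stationary process constructed in Appendix A. By Little's law, its mean delay is $W=\mathbb EQ_1/\lambda$. Let $M$ be the number of empty queues, and put

$$S=\sum_iQ_i,\qquad q=\frac SK,\qquad Y=\frac S{K^2},\qquad\langle f\rangle_t=\frac1K\sum_if(Q_i(t)).$$

### 4.1 Time dependent channel

The channel states $J_i(t)$ are independent stationary copies of an irreducible aperiodic finite Markov chain that does not depend on $K$. Given the states, the $X_i(t)$ are independent, and $X_i(t)$ has mean $p_{J_i(t)}$. The $p_j$ average to $p$ under the stationary law, so $p_j\le C/K$. This includes the Good–Bad channel of [1].

Let $\mathcal F_t$ be generated by the exceedances and arrivals before slot $t$, and put $\ell=\lceil\log^2K\rceil$. By geometric mixing, the law of $X(t)$ given $\mathcal F_{t-\ell}$ is i.i.d. Bernoulli$(p)$, up to negligible total variation.

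Given $\mathcal F_t$, the $X_i(t)$ are independent, with means $\hat p_i(t)\le C/K$. Let $\chi_i(t)$ indicate an exceedance of user $i$ during $[t-\ell,t)$. If $\chi_i=0$, Bayes' rule applied given $\mathcal F_{t-\ell}$ yields $\hat p_i=p+O(\ell/K^2)$. Since $\sum_i\chi_i\prec1$, it follows that $\sum_i|\hat p_i-p|\prec1/K$. With $\mu(t)=\mu_0(1-p)^{-M(t)}$, we obtain

$$\mathbb E[D_i(t)|\mathcal F_t]=1_{\{Q_i(t)>0\}}\Big(\mu(t)+O_\prec\big(K^{-2}+\chi_i(t)/K\big)\Big).\tag{4.1}$$

Let $N(v)$ count the queues that are empty at exactly one of the times $v-\ell$ and $v$. A queue enters and leaves the empty state alternately, and leaving requires an arrival. By (3.1),

$$N(v)\prec1,\qquad\sum_{s\le v<t}N(v)\prec K+\frac1K\sum_{s\le v<t}M(v).\tag{4.2}$$

### 4.2 Approximation by constant collision probability

Define $\rho\in(0,1)$, $a$ and $W_{\rm dec}$ by

$$\rho e^{1-\rho}=1-\varepsilon,\qquad a=1-\rho,\qquad W_{\rm dec}=\frac{\rho}{\lambda a}.$$

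Then $a\asymp\sqrt\varepsilon$, and $a\sim\sqrt{2\varepsilon}$ as $\varepsilon\to0$.

For $\gamma=0$, the finite-$K$ fixed point of [1, Section 6.2] is $\rho(1-\rho/K)^{K-1}=K\lambda$. Taking logarithms shows that it gives the same $a$ up to a factor $1+O(1/K)$. Thus $W_{\rm dec}$ is the decoupled $M/M/1$ prediction.

## 5 Delay under distributed scheduling

Put $\kappa=2e/(2e-1)$, and let $\mathcal K_\nu$ be the modified Bessel function of the second kind. Our main result is the following.

**Theorem 1.** *Assume (A), and assume that $\gamma\ge0$ or $K^2\varepsilon\ge1/C_0$. Then, uniformly as $K\to\infty$,*

$$W=(1+o(1))\,W_{\rm dec}\,\frac{\mathcal K_{2+\kappa\gamma}(z)}{\mathcal K_{1+\kappa\gamma}(z)},\qquad z=\kappa Ka .$$

At $p=1/K$, the correction factor is $\mathcal K_2(z)/\mathcal K_1(z)$. It depends only on the predicted number $Ka$ of empty queues.

**Theorem 2.** *Assume (A), let $K\to\infty$ with $\gamma$ convergent, and fix $k$. Let $E_1,\dots,E_k$ be independent $\mathrm{Exp}(1)$ variables. The following limits hold in distribution, together with all joint moments of order at most two.*

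*(i) If $\varepsilon$ has a positive limit, then $Q_1,\dots,Q_k$ become independent, with $\mathbb P(Q_i\ge j)\to\lim\rho^j$.*

*(ii) If $\varepsilon\to0$ and $K^2\varepsilon\to\infty$, then $\sqrt{2\varepsilon}\,(Q_i)_{i\le k}\Rightarrow(E_i)_{i\le k}$.*

*(iii) If $K^2\varepsilon\to\theta\in(0,\infty)$, then $(Q_i/K)_{i\le k}\Rightarrow(Y_\infty E_i)_{i\le k}$. Here $Y_\infty$ is independent of the $E_i$, with density proportional to*

$$y^{\kappa\gamma}\exp\Big(-\kappa\theta y-\frac\kappa{2y}\Big),\qquad y>0.$$

*(iv) If $K^2\varepsilon\to0$ and $\gamma\ge0$, then $\kappa K\varepsilon\,(Q_i)_{i\le k}\Rightarrow(E_0E_i)_{i\le k}$. Here $E_0$ is independent of the $E_i$ and has the Gamma law with shape $1+\kappa\gamma$ and unit scale.*

We outline the proof, which is given in Section 6. With $j$ empty queues and fresh channels, the throughput is $\psi_j=(K-j)p(1-p)^{K-j-1}$. Expanding the logarithm gives

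$$K^2\Big(1-\frac{\psi_j}{\psi_0}\Big)=\frac{j(j-1)}2+\gamma j+O\Big(\frac{j+j^3}K\Big).\tag{5.1}$$

We show that, near capacity, the backlog changes much more slowly than the individual queues. Their empirical law is then exponential with mean $q$. The first two factorial moments of $M$ are, on average, $1/Y$ and $1/Y^2$. By (5.1), the backlog satisfies the stationary equation of a diffusion with drift proportional to $-K^2\varepsilon+\gamma/Y+1/(2Y^2)$.

**Corollary 1.** *For $p=1/K$ and under (A), the following are equivalent: $W/W_{\rm dec}\to1$; $\operatorname{Corr}(Q_1,Q_2)\to0$; $K^2\varepsilon\to\infty$. If $K^2\varepsilon\to0$, then $W\sim(e-\frac12)/\varepsilon$, $W/W_{\rm dec}\to\infty$, and $\operatorname{Corr}(Q_1,Q_2)\to1/3$.*

*Proof.* The ratio $\mathcal K_2(z)/\mathcal K_1(z)$ exceeds 1, tends to 1 as $z\to\infty$, and is asymptotic to $2/z$ as $z\to0$. In cases (iii) and (iv), the common factor is nondegenerate. In case (iv), $W\sim1/(\kappa K\lambda\varepsilon)\sim e/(\kappa\varepsilon)$, and the limiting covariance and variance are 1 and 3. ∎

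**Remark 1 (The collision probability).** By (4.1) and Lemma 1 below, an attempt succeeds with conditional probability $e^{-\rho}+o(1)$, w.o.p., at every load in (A). Convergence of the collision probability therefore does not imply that the queues decouple.

**Remark 2 (The threshold).** Fix the load $K\lambda=(1-\theta_0/K^2)(1-1/K)^{K-1}$. An offset with $\gamma^2<2\theta_0$ gives $K^2\varepsilon\to\theta_0-\gamma^2/2$, so the dependence persists for all these thresholds. At $\gamma=0$, the derivative of $\mathbb EY_\infty$ in $\gamma$ is $\kappa\operatorname{Cov}(Y_\infty,\log Y_\infty)>0$. At such loads, a slightly lower threshold gives a smaller limiting delay than the throughput-optimal one.

## 6 Performance analysis – the total backlog

### 6.1 The queues given the backlog

Put $H=K^{1/240}$. The first lemma, proved in Appendix B, separates two ranges of load.

**Lemma 1.** *We have $\max_iQ_i\prec1/\varepsilon$, and the following hold w.o.p.*

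*(a) If $\varepsilon\ge K^{-1/20}$, then $|M/K-a|\le K^{-1/11}$ and $\sup_j|\langle1_{[j,\infty)}\rangle-\rho^j|\le CK^{-1/11}/a$.*

*(b) If $\varepsilon<K^{-1/20}$, then $M\le CKH^{-6}$ and $q\ge cH^6$.*

In Lemmas 2–5 we assume $\varepsilon<K^{-1/20}=H^{-12}$. Write $m=K/q=1/Y$ and $B=1+m$. For a deterministic $R$, let $\mathcal A_R=\{R/4\le q(0)\le4R\}$.

**Lemma 2.** *(a) W.o.p., $\varepsilon q\le3H^{-2}$.*

*(b) $\max_iQ_i\prec q$.*

*(c) On $\mathcal A_R$, with $n=\lceil KHR^2\rceil$,*

$$\max_{|v|\le n}|q(v)-q(0)|\prec\frac RH,\qquad\frac1n\sum_{0\le v<n}M(v)=m(0)\big(1+O_\prec(1/H)\big).$$

**Lemma 3.** *There is an absolute constant $\eta\in(0,1/240)$ such that*

$$\sup_{y\ge0}\big|\langle1_{(yq,\infty)}\rangle-e^{-y}\big|\prec K^{-\eta}.$$

**Lemma 4.** *(a) $M\prec B$.*

*(b) Let $b=K^{1-\eta/2}/(1+K/R)$ and $T=\lceil b^2/\lambda\rceil$. On $\mathcal A_R$, up to a negligible term,*

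$$\mathbb E[M(T)(M(T)-1)|\mathcal F_0]=\big(m(0)+O_\prec(K^{-\eta/2}B(0))\big)\,\mathbb E[M(T)|\mathcal F_0].$$

Lemmas 2 and 3 are proved in Appendix C, and Lemma 4 in Appendix D. The error in Lemma 4(b) is proportional to the conditional mean of $M$. This is what allows us to treat loads at which even one empty queue is rare.

### 6.2 The backlog equation

Write $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,;S\ge K]$. By Lemma 1, the restriction removes a negligible event.

**Lemma 5.** *Fix $k\in\mathbb Z$ and $G\in C^2(0,\infty)$ with $|G|+y|G'|+y^2|G''|\le Cy^k$. Put $\mathcal E=\bar{\mathbb E}[Y^{k-1}+Y^{k-2}]$. Then*

$$\bar{\mathbb E}\Big[\frac{G'(Y)}\kappa-\Big(K^2\varepsilon-\frac\gamma Y-\frac1{2Y^2}\Big)G(Y)\Big]=o(\mathcal E).$$

*Proof.* Note that $\mathcal E=\bar{\mathbb E}[Y^kmB]$. This is at least a fixed power of $1/K$, so it absorbs negligible terms. We first show

$$\bar{\mathbb E}[GM]=\bar{\mathbb E}[Gm]+o(\bar{\mathbb E}[Y^km]),\tag{6.1}$$

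$$\bar{\mathbb E}[GM(M-1)]=\bar{\mathbb E}[Gm^2]+o(\mathcal E),\qquad\bar{\mathbb E}[Y^kBN]\prec\mathcal E/K.\tag{6.2}$$

Use a smooth dyadic partition of unity to write $G=\sum_RG_R$, where $G_R$ is supported on $R/2\le q\le2R$. Only polynomially large $R$ matter, and the events $\mathcal A_R$ have bounded overlap.

By stationarity, we may replace $G_RM$ by its average over $[0,n)$. By Lemma 2(c), this average vanishes w.o.p. off $\mathcal A_R$. On $\mathcal A_R$, it equals $G_Rm+O_\prec(Y^km/H)$, evaluated at time 0. Summing over $R$ proves (6.1). Applied to $y^k$ and $y^{k-1}$, (6.1) also gives $\bar{\mathbb E}[Y^kBM]\le C\mathcal E$.

The same averaging proves the second part of (6.2). Indeed, by (4.2), the average of $N$ is $\prec K/n+m/K\prec m/K$.

For the first part of (6.2), evaluate $G_RM(M-1)$ at time $T\le n$. Move the argument of $G_R$ to time 0, apply Lemma 4(b), and move the argument of $G_Rm$ back to time $T$. Since $M\prec B$, the total error is $\prec(H^{-1}+K^{-\eta/2})\bar{\mathbb E}[Y^kBM]$. Now apply (6.1) to $G(y)/y$.

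Next, let $\varphi=\mathbb E[\sum_iD_i(0)|\mathcal F_0]$. Both $\varphi$ and $K\lambda$ equal $e^{-1}+o(1)$ w.o.p. Hence the increment of $S$ has conditional second moment $\sigma^2+o(1)$, where $\sigma^2=2/e-1/e^2$. Apply stationarity to $K^4$ times a primitive of $G$, cut off where $S<K$. The increment of $S$ is $\prec1$, so Taylor's formula gives

$$\bar{\mathbb E}\big[K^2(K\lambda-\varphi)G(Y)+\tfrac12\sigma^2G'(Y)\big]=o(\mathcal E).\tag{6.3}$$

It remains to remove the channel memory from $\varphi$. Let $\varphi'$ be the conditional throughput computed from the probabilities $\hat p_i(0)$, but with the set of nonempty queues of time $-\ell$. Put $M'=M(-\ell)$.

Adding user $j$ to a set of contenders changes the throughput by

$$\hat p_j\prod_i(1-\hat p_i)\Big(1-\sum_i\frac{\hat p_i}{1-\hat p_i}\Big),$$

where $i$ runs over that set. For the sets in question, the last factor is $\prec B/K$. The same computation applies with every probability equal to $p$. Therefore

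$$|\varphi-\varphi'|+|\psi_M-\psi_{M'}|\prec NB/K^2.$$

Moreover, $\varphi'-\psi_{M'}\prec1/K$, and its conditional mean given $\mathcal F_{-\ell}$ is negligible. Finally, $G(Y(0))-G(Y(-\ell))\prec Y^{k-1}/K^2$. Together with (6.2), these facts give

$$K^2\,\bar{\mathbb E}[(\varphi-\psi_M)G(Y)]\prec\mathcal E/K.$$

Substitute this in (6.3), and use $K\lambda=(1-\varepsilon)\psi_0$, (5.1), (6.1) and (6.2). The remainder in (5.1) is $\prec H^{-6}BM$, so it contributes $o(\mathcal E)$. Dividing by $\psi_0$ completes the proof, since $\sigma^2/(2\psi_0)\to1/\kappa$. ∎

### 6.3 Proof of Theorems 1 and 2

The queues are exchangeable. Given their empirical law, $Q_1,\dots,Q_k$ is thus a sample without replacement from it.

If $\varepsilon\ge K^{-1/20}$, Lemma 1(a) gives (i) and (ii). Since $\max Q_i\prec a^{-2}$, the first two empirical moments of $aQ_i$ differ from their geometric values by $O_\prec(K^{-1/11}a^{-3})$. This tends to zero, because $3/40<1/11$.

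Now let $\varepsilon<K^{-1/20}$. By Lemmas 2(b) and 3, the variables $Q_i/q$ converge to independent exponentials, independent of $q$. Their empirical moments also converge w.o.p. It remains to find the law and moments of $Y=q/K$.

Put $\theta_K=K^2\varepsilon$ and $y_j=\bar{\mathbb E}Y^j/\bar{\mathbb E}Y^{j-1}$ for $j\in\mathbb Z$. By Cauchy–Schwarz, $y_j$ is nondecreasing in $j$. Lemma 5 with $G(y)=y^j$ gives

$$\theta_Ky_j=\frac j\kappa+\gamma+o(1)+\frac{1+o(1)}{2y_{j-1}}.\tag{6.4}$$

Using monotonicity in (6.4) at $j$ and at $j+1$, we get

$$\Big|\theta_Ky_j-\frac{1+o(1)}{2y_j}\Big|\le C_j .\tag{6.5}$$

*Case $\theta_K\to\infty$.* By (6.5), $y_j\sim(2\theta_K)^{-1/2}$ for every $j$. All moments of $\sqrt{2\theta_K}\,Y$ tend to 1, which proves (ii).

*Case $\theta_K\to\theta\in(0,\infty)$.* By (6.5), all positive and negative moments of $Y$ under $\bar{\mathbb E}$ are bounded. Thus $Y$ is tight in $(0,\infty)$. Apply Lemma 5 to smooth compactly supported $G$. Every limit law $\pi$ then satisfies, in the sense of distributions,

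$$\pi'=-\kappa\Big(\theta-\frac\gamma y-\frac1{2y^2}\Big)\pi.$$

Its only probability solution is the density in (iii).

*Case $\theta_K\to0$ and $\gamma\ge0$.* At $j=0$, (6.4) gives $\theta_Ky_0\ge(1-o(1))/(2y_0)-o(1)$, so $y_0\to\infty$. Hence $\kappa\theta_Ky_j\to j+\kappa\gamma$ for every $j\ge1$. The moments of $\kappa\theta_KY$ converge to those of the stated Gamma law, which proves (iv).

For Theorem 1, it suffices to consider subsequences belonging to one of the four cases. Put $\nu=1+\kappa\gamma$.

- In (i) and (ii), $\mathbb EQ_1\sim\rho/a$, while $z\to\infty$ and the Bessel ratio tends to 1.
- In (iii), $z\to\kappa\sqrt{2\theta}$. The formula $2\mathcal K_\nu(z)=\int_0^\infty x^{\nu-1}e^{-z(x+1/x)/2}dx$ shows that $\sqrt{2\theta}\,\mathbb EY_\infty$ is the limit of $\mathcal K_{\nu+1}(z)/\mathcal K_\nu(z)$.
- In (iv), $\mathcal K_{\nu+1}(z)/\mathcal K_\nu(z)\sim2\nu/z$, which matches $\mathbb EQ_1\sim\nu/(\kappa K\varepsilon)$. ∎

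## 7 Conclusions

For the threshold of [1] and loads satisfying (A), the independent-queue model is asymptotically exact precisely when $K^2\varepsilon\to\infty$. Closer to capacity, the queues share a random scale, whose law gives the correct delay. The Markov channel enters the limits only through its stationary exceedance probability.

We have not treated spare capacities smaller than every power of $1/K$, heterogeneous users, or channel memory that grows with $K$. We give no rate of convergence in Theorem 1.

## Appendix A. Stationarity and drift estimates

The dynamics is monotone in $Q$: if two ordered systems agree at a queue, a departure there in the larger system is also a departure in the smaller one.

Take $n_0=\lceil K^{C_0+3}\rceil$. Over $n_0$ slots, $Q_i$ ends at no more than $\max(Q_i,n_0)$ plus its arrivals, minus the number of slots in which $i$ alone exceeds the threshold. Given any past, arrivals minus such slots have mean at most $-1$. For $\beta=c/n_0^2$, their exponential moment is therefore at most $1-\beta/2$. Starting from empty queues and iterating, we get $\mathbb Ee^{\beta Q_i}\le C/\beta$.

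Letting the starting time tend to $-\infty$, as in [19], produces a stationary process adapted to $(\mathcal F_t)$. Its law is unique, since the empty state is reachable from every state. The exponential bound gives $Q_i\le K^C$ w.o.p., and the moment bounds promised in Section 3.1.

Put $\mathcal L_\mu f(x)=\lambda\nabla f(x)-\mu\nabla f(x-1)$. For $s<t$, put

$$u=\frac{t-s}K,\qquad U=\sum_{s\le v<t}(\mu(v)-\lambda)\asymp\varepsilon u+\frac1{K^2}\sum_{s\le v<t}M(v).$$

**Lemma 6.** *(a) Let $1\le r\le\infty$. If $|\nabla f|\le1$ and $|\nabla f(x+1)-\nabla f(x)|\le1/r$ for $x\ge0$, then*

$$\langle f\rangle_t-\langle f\rangle_s-\sum_{s\le v<t}\langle\mathcal L_{\mu(v)}f\rangle_v\prec\sqrt{u/K}+\frac{U+u/r}K.$$

*(b) If $Q_i>0$ throughout $[s,t)$, then $Q_i(t)-Q_i(s)+U\prec1+\sqrt u+U/K$.*

In (a), the bounds on $f$ are needed only up to one more than the largest queue length, since $f$ can be extended linearly.

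*Proof.* (a) The increment of $f(Q_i)$ equals

$$A_i\nabla f(Q_i)-D_i\nabla f(Q_i-1)+O\big((A_i(A_i-1)+A_iD_i)/r\big).$$

By (3.1), the last terms sum to $O_\prec(1+u/r)$. Replacing $A_i$ by $\lambda$ costs $O_\prec(\sqrt{Ku})$.

Regard $D_i$ and $\mu$ as functions of $(X,Q)$, and set

$$h(X,Q)=\sum_i(D_i-\mu)\nabla f(Q_i-1).$$

This function is bounded, and has mean zero when $X$ is i.i.d. Bernoulli$(p)$. By (3.1) with lag $\ell$, we have $\sum_vh(X(v),Q(v-\ell))\prec\sqrt{Ku}$.

We now replace $Q(v-\ell)$ by $Q(v)$. The departures change only if one of $N(v)$ specified users exceeds the threshold, and $\mu$ changes by $O(N(v)/K^2)$. The coefficients $\nabla f(Q_i-1)$ change by $O_\prec(N(v)+1/r)$ in total. Thus the absolute change of $h$ has conditional mean $\prec(N(v)+1/r)/K$ given $\mathcal F_v$. By (3.1) and (4.2), these changes sum to $O_\prec(1+U+u/r)$. Dividing by $K$ proves (a).

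(b) Repeat the argument with $h=(D_i-\mu)1_{\{Q_i>0\}}$. The lagged terms and the arrivals have conditional variance $O(1/K)$, and contribute $O_\prec(1+\sqrt u)$. After the first $\ell$ slots, removing the lag changes $h$ by $O(N(v)/K^2)$ in conditional absolute mean. By (4.2), this contributes $O_\prec(1+U/K)$. ∎

Since $U\ge c\varepsilon u$ and $Q_i\le K^C$, part (b) shows that busy periods have polynomial length w.o.p. If the busy period of user $i$ containing $t$ starts at $s$, then $Q_i(s)\prec1$. Therefore

$$Q_i(t)+U\prec1+\sqrt u.\tag{A.1}$$

It follows that $u\prec\varepsilon^{-2}$ and $Q_i(t)\prec1/\varepsilon$.

## Appendix B. Proof of Lemma 1

The bound on the maximum was just proved. Let $n=\lceil K^{3/2}\rceil$, and let $\mu_*$ be one of the $K+1$ possible values of $\mu(v)$. The birth–death chain with transition operator $I+\mathcal L_{\mu_*}$ is monotone. Hence the functions $g_k=(I+\mathcal L_{\mu_*})^k1_{[j,\infty)}$ are nondecreasing, with values in $[0,1]$.

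By (4.1), the process $\langle g_{t-v}\rangle_v$ has conditional drift

$$\big\langle(\mathcal L_{\mu(v)}-\mathcal L_{\mu_*})g_{t-v-1}\big\rangle_v+O_\prec(K^{-2}).$$

Its martingale increments are $\prec1/K$. Thus, w.o.p., if $\mu(v)\le\mu_*$ throughout $[t-n,t)$, then

$$\langle1_{[j,\infty)}\rangle_t\ge\langle g_n\rangle_{t-n}-K^{-1/5}/2.$$

The corresponding upper bound holds if $\mu(v)\ge\mu_*$ throughout.

Suppose that $1-\lambda/\mu_*\ge cK^{-1/11}$. From any initial state at most $K^{1/10}$, the birth–death chain is within negligible distance of its geometric equilibrium after $n$ steps. To see this, couple it with a stationary copy, and apply a Chernoff bound to the time at which the larger copy reaches zero. We obtain, w.o.p.,

$$\mu(v)\le\mu_*\text{ on }[t-n,t)\quad\Longrightarrow\quad\langle1_{[j,\infty)}\rangle_t\ge(\lambda/\mu_*)^j-K^{-1/5}.\tag{B.1}$$

If $\varepsilon\ge K^{-1/20}$, then $Q_i\prec K^{1/20}$, and the reverse comparison holds as well, with error $+K^{-1/5}$.

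When the fraction of nonempty queues is $y$, we have $\lambda/\mu=F(y)+O(1/K)$, where $F(y)=\rho e^{y-\rho}$. For $0\le y\le\rho-K^{-1/11}$,

$$F(y)\le1-cK^{-1/11},\qquad F(y)-y\ge(\rho-y)^2/3\gg K^{-1/5}.$$

Start with the lower bound $y=0$, and use (B.1) with $j=1$. The bound improves by at least $1/K$ every $n$ slots, until it passes $\rho-K^{-1/11}$. Applying this over $(K+1)n$ slots proves $M/K\le a+K^{-1/11}$ w.o.p.

For $\rho\le y\le1$, convexity and $F(1)=1-\varepsilon$ give $y-F(y)\ge\varepsilon(y-\rho)$. If $\varepsilon\ge K^{-1/20}$, the same iteration, started from $y=1$, proves $M/K\ge a-K^{-1/11}$. One further application of both comparisons, with general $j$, proves (a).

If $\varepsilon<K^{-1/20}$, then $a\le CH^{-6}$, and so $M\le CKH^{-6}$. Apply (B.1) with a suitable $\mu_*$ satisfying $1-\lambda/\mu_*\asymp H^{-6}$. At least half of the queues are then longer than $cH^6$, which proves (b). ∎

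## Appendix C. Convergence to the exponential profile

### C.1 Proof of Lemma 2

Let $L\ge1$ bound all queues on $[s,t]$, and let $r\ge1$. Lemma 6(a), applied to multiples of $x$, $x^2$ and $e^{-x/r}$, gives

$$q(t)-q(s)+\varepsilon K\mu_0u\prec\sqrt{u/K}+H^{-6}U,\tag{C.1}$$

$$\sum_v(\mu(v)-\lambda)q(v)=K\lambda u+O_\prec\big(H^{-6}u+L^2+LU/K\big),\tag{C.2}$$

$$\frac1K\sum_v\langle e^{-x/r}\rangle_v\prec r^2+rU+u/K.\tag{C.3}$$

Here we used Lemma 1(b), (5.1), and the following three relations:

$$\langle\mathcal L_\mu x\rangle=-\varepsilon\mu_0+\frac{\psi_0-\psi_M}K,$$

$$\mathcal L_\mu x^2=-2(\mu-\lambda)x+\lambda+\mu1_{\{x>0\}},$$

$$\mathcal L_\mu(re^{-x/r})\ge\frac{c\lambda}re^{-x/r}-C\lambda1_{\{x=0\}}.$$

(a) Put $q_*=H^{-2}/\varepsilon$, and consider an interval on which $q\ge q_*$. Since $L\prec H^2q_*$, (C.2) gives $U\prec H^4q_*+H^2\varepsilon u$. The right side of (C.1) is then $\prec H^{-2}(q_*+\varepsilon u)$. Hence, w.o.p.,

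$$q(t)\le q(s)+q_*-c\varepsilon u.$$

As $q\prec1/\varepsilon$, such an interval cannot have $u\ge K/\varepsilon^2$. A maximal one starts with $q(s)\le2q_*$, so $q\le3q_*$.

(b) Let $[s,t]$ be the current busy period of the longest queue at time $t$. By (A.1) and $q\ge cH^6$, we have $\max_iQ_i(t)+U\prec\sqrt u$.

Let $r$ be the maximum of $q$ on $[s,t]$. Jensen's inequality gives $\langle e^{-x/r}\rangle\ge e^{-1}$ there. By (C.3), $u\prec r^2+r\sqrt u$, and so $\sqrt u\prec r$. Apply (C.1) from the time of the maximum until $t$. Using (a),

$$r-q(t)\prec\varepsilon r^2+H^{-6}r\prec H^{-2}r.$$

Thus $r\le2q(t)$ w.o.p., and $\max_iQ_i(t)\prec q(t)$.

(c) While $q$ stays within a factor 2 of $q(0)$, part (b) and (C.2) give

$$U\prec R+u/R.\tag{C.4}$$

For $u\le2HR^2$, (C.1) then bounds the change in $q$ by $O_\prec(\varepsilon HR^2+H^{-5}R)=O_\prec(R/H)$. A single slot changes $q$ by $O_\prec(1/K)$. Hence the factor 2 is never reached, in either direction of time.

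On $[0,n)$, (C.2) now reads $q(0)U=\lambda n(1+O_\prec(1/H))$. To conclude, use $\varepsilon R\le CH^{-2}$ and

$$\mu-\lambda=\frac{\lambda M}K\big(1+O(H^{-6})\big)+O(\varepsilon\lambda).\tag{C.5}$$

∎

### C.2 Proof of Lemma 3

Take $R=q(0)$; this is allowed since $S(0)$ has polynomially many relevant values. In this subsection, $\langle f\rangle$ denotes the average of $f(Q_i/R)$. Introduce two increasing clocks, with increments per slot

$$d\tau=\frac\lambda{R^2},\qquad dV=\frac{\lambda M}{KR}.$$

On the window of Lemma 2(c), we have $Q_i/R\prec1$ and $\langle y\rangle-1\prec1/H$. By (C.4), $\Delta V\prec1+\Delta\tau$ on every subinterval.

Let $\|f\|$ bound the first three derivatives of $f$ on the range visited. Lemma 6(a), Taylor's formula and (C.5) give, on every subinterval,

$$\Delta\langle f\rangle=\sum_v\Big[\langle f''\rangle\,d\tau-\big(\langle f'\rangle-f'(0)\big)dV\Big]+O_\prec(\|f\|/H).\tag{C.6}$$

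The term $f'(0)\,dV$ comes from arrivals to empty queues. After division by $\|f\|$, the errors are $\prec\sqrt{H/K}+H/R+H^{-5}+\varepsilon HR\prec1/H$.

Define $w(x)=\langle(y-x)^+-1_{\{y>x\}}\rangle$ for $x\ge0$, and $w(x)=0$ for $x<0$. This function vanishes for the $\mathrm{Exp}(1)$ law. Its Fourier transform is $\hat w(\xi)=\langle g_\xi\rangle\prec1$, where

$$g_\xi(y)=\int_0^y(y-x-1)e^{\mathrm i\xi x}dx.$$

Direct differentiation gives

$$g_\xi'-g_\xi'(0)=\mathrm i\xi g_\xi+y,\qquad g_\xi''=(1-\mathrm i\xi)e^{\mathrm i\xi y}=1-\xi^2g_\xi+\mathrm i\xi(y-1).\tag{C.7}$$

Put $\zeta=H^{-1/88}$ and $h=\zeta^{44}=H^{-1/2}$. For $|\xi|\le\zeta^{-8}$, we have $\|g_\xi\|\prec\zeta^{-16}$. A polynomially fine grid makes (C.6) simultaneous in these $\xi$.

Divide the last $\zeta^{-3}$ units of $\tau$-time before slot 0 into $O_\prec(\zeta^{-3}/h)$ intervals, each with $\Delta\tau+\Delta V\le2h$. This is possible because one slot contributes $O(1/K)$. Within one interval, $\hat w$ varies by $O_\prec(\zeta^{-16}h)$. By (C.6) and (C.7), with coefficients evaluated at the left endpoint,

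$$\Delta\hat w=(1-\xi^2\hat w)\Delta\tau-(1+\mathrm i\xi\hat w)\Delta V+O_\prec(\zeta^{-32}h^2).$$

The transport term $\mathrm i\xi\hat w\,\Delta V$ does not affect $|\hat w|^2$ to first order. Let $\hat\jmath(\xi)=(1-\zeta^8|\xi|)^+$ be the transform of the Fejér probability density $j$, and put $\Phi=\int|\hat w|^2\hat\jmath\,d\xi$. Then

$$\Delta\Phi=-2\Delta\tau\int\xi^2|\hat w|^2\hat\jmath\,d\xi+4\pi(\Delta\tau-\Delta V)\int wj\,dx+O_\prec(\zeta^{-40}h^2).\tag{C.8}$$

The remainders sum to $O_\prec(\zeta^{-43}h)=O_\prec(\zeta)$.

We next bound the middle term. The density $j$ has mass $O(\zeta^4)$ outside $[-\zeta^4,\zeta^4]$. Also $|w|\le2$, and for $x\ge0$,

$$-x\le w(x)-(\langle y\rangle-1)\le\langle1_{\{y\le x\}}\rangle.$$

Therefore, w.o.p.,

$$-C\zeta^4\le\int wj\,dx\le C\big(\zeta^4+\langle e^{-y/\zeta^4}\rangle\big).$$

By (C.3) with $r=\zeta^4R$, and by (C.4), we have $\sum_v\langle e^{-y/\zeta^4}\rangle d\tau\prec\zeta$. By (C.6), passing to left endpoints in this sum costs only $O_\prec(\zeta^{-15}h)$. The total increase of $V$ is $\prec\zeta^{-3}$. Hence the positive parts of the middle terms in (C.8) also sum to $O_\prec(\zeta)$.

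Finally, splitting the frequencies at $|\xi|=\zeta$ gives

$$\int\xi^2|\hat w|^2\hat\jmath\,d\xi\ge\zeta^2\big(\Phi-O_\prec(\zeta)\big).$$

Initially $\Phi\prec\zeta^{-8}$. Iterating (C.8) yields, at slot 0,

$$\Phi\prec\zeta^{-8}e^{-1/\zeta}+\zeta\prec\zeta.$$

At that slot $\langle y\rangle=1$, so (C.7) gives $(1-\mathrm i\xi)\langle e^{\mathrm i\xi y}\rangle-1=-\xi^2\hat w(\xi)$. Apply Esseen's inequality with cutoff $\zeta^{-1/3}$, followed by Cauchy–Schwarz. The Kolmogorov distance is at most

$$C(\zeta^{-1/3}\Phi)^{1/2}+C\zeta^{1/3}\prec\zeta^{1/3}.$$

The lemma follows with $K^{-\eta}=\zeta^{1/3}$. ∎

## Appendix D. Simultaneously empty queues

We prove Lemma 4, omitting negligible terms. Let $f_\tau$ be the kernel of Section 3.3, and put $Z_\tau=\sum_if_\tau(Q_i)$. Thus $Z_0=M$. Lemma 3 and summation by parts give

$$Z_\tau\prec m+\frac{K^{1-\eta}}{\sqrt{1+\tau}},\qquad Z_\tau-m\prec\frac{m\sqrt{1+\tau}}q+\frac{K^{1-\eta}}{\sqrt{1+\tau}}.\tag{D.1}$$

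We follow the kernel backwards, along $\tau_v=\tau_0-\lambda v\ge0$. Let $g_v$ be either $f_{\tau_v}$ or $f_{\tau_v+1}$, and put

$$\Delta_i=g_{v+1}(Q_i(v+1))-g_v(Q_i(v)),\qquad\Gamma_i(v)=\frac{f_{\tau_v+1}(Q_i(v))}{\sqrt{1+\tau_v}}.$$

The time derivative of $g_v$ cancels $\mathcal L_\lambda g_v$. By Lemma 2(a), $\mu-\lambda\le C(B+M)/K^2$. So (3.2) and (4.1) give

$$\mathbb E[\Delta_i|\mathcal F_v]\prec\Big(\frac{B+M}{K^2}+\frac{\chi_i}K\Big)\Gamma_i,\tag{D.2}$$

$$\mathbb E[\Delta_i^2|\mathcal F_v]\prec\frac{\Gamma_i^2}K,\qquad\mathbb E[|\Delta_i\Delta_j|\,|\mathcal F_v]\prec\frac{\Gamma_i\Gamma_j}{K^2}\quad(i\ne j).\tag{D.3}$$

For (D.3), note that a queue moves only when it has an arrival or an exceedance. Given $\mathcal F_v$, these events are independent across users and have probability $O(1/K)$.

The restriction to bounded displacements in (3.2) is harmless. A user has $k$ or more arrivals and exceedances in $\ell$ slots with probability at most $(C\ell/K)^k$, and $k$ may be any constant.

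### D.1 Proof of part (a)

Suppose that $\sup_\tau Z_\tau\prec B_1:=B+K^\beta$, with $0<\beta\le1-\eta$. By (D.1), this holds for $\beta=1-\eta$. Put $b_1=K^{1-\eta/2}/B_1$. Then $1\le b_1\le q$, so $q$ is constant up to a factor 2 over $O(Kb_1^2)$ slots, by Lemma 2(c).

For $\tau\ge b_1^2$, (D.1) gives $Z_\tau\prec m+K^{-\eta/2}B_1$. For smaller $\tau$, it suffices to consider multiples of $\lambda$, since $f_\tau\le e^{2s}f_{\tau+s}$. Follow $\sum_if_{\tau_v}(Q_i(v))$ from an earlier slot at which $\tau_0\in[b_1^2,b_1^2+\lambda]$.

We have $\sum_i\Gamma_i\prec B_1/\sqrt{1+\tau_v}$, $\Gamma_i\le C/(1+\tau_v)$, and $\sum_i\chi_i\prec1$. By (D.2), the accumulated drift is

$$\prec\sum_v\Big(\frac{B_1^2}{K^2\sqrt{1+\tau_v}}+\frac1{K(1+\tau_v)}\Big)\prec K^{-\eta/2}B_1+1.$$

The increments are $\prec1$. By (D.3), their total conditional variance is

$$\prec\sum_v\frac{B_1}{K(1+\tau_v)^{3/2}}\prec B_1.$$

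Thus (3.1) gives

$$\sup_\tau Z_\tau\prec B+\sqrt{B_1}+K^{-\eta/2}B_1.$$

We may therefore replace $\beta$ by $\max(\beta/2,\beta-\eta/2)$. Finitely many repetitions make $\beta$ smaller than any given positive number. Hence $\sup_\tau Z_\tau\prec B$, which proves (a).

### D.2 Proof of part (b)

Take $\tau_0=\lambda T$, so that $\tau_T=0$. Write $\mathbb E_0=\mathbb E[\,\cdot\,|\mathcal F_0]$, and evaluate $m$, $B$ and $Z:=Z_{\tau_0}$ at slot 0. On $\mathcal A_R$ we have $b\ge cK^{\eta/2}$ and $Bb/K\asymp K^{-\eta/2}$. Define

$$\bar z(v)=\mathbb E_0\sum_if_{\tau_v+1}(Q_i(v)),\qquad\bar z_*=\max_{0\le v\le T}\bar z(v).$$

For $v\ge\ell$, (3.2) gives

$$\mathbb E[\chi_i(v)\Gamma_i(v)|\mathcal F_{v-\ell}]\prec\Gamma_i(v-\ell)/K.$$

For $v<\ell$, we simply use $\chi_i\le1$. Summing over $v$ and $i$,

$$\sum_{0\le v<T}\mathbb E_0\sum_i\Big(\frac B{K^2}+\frac{\chi_i}K\Big)\Gamma_i\prec\frac{Bb}K\bar z_*\prec K^{-\eta/2}\bar z_*.\tag{D.4}$$

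First take $g_v=f_{\tau_v+1}$. By (a), (D.2) and (D.4), we get $\bar z_*\le2\bar z(0)$ w.o.p. By (3.2), $f_{\tau_0+1}-f_{\tau_0}\prec f_{\tau_0+1}/b$, and so $\bar z(0)\le2Z$.

Next take $g_v=f_{\tau_v}$. The same bounds give

$$\mathbb E_0M(T)=Z\big(1+O_\prec(K^{-\eta/2})\big).\tag{D.5}$$

Finally, consider $\Psi(v)=\sum_{i\ne j}g_v(Q_i(v))g_v(Q_j(v))$. Since $\sup_\tau Z_\tau\prec B$, (D.2) and (D.3) bound its conditional drift by

$$O_\prec\Big(B\sum_i\Big(\frac B{K^2}+\frac{\chi_i}K\Big)\Gamma_i\Big).$$

At the endpoints, $\Psi(T)=M(T)(M(T)-1)$ and $\Psi(0)=Z^2+O(Z/b)$. By (D.4),

$$\mathbb E_0[M(T)(M(T)-1)]=Z\big(Z+O_\prec(K^{-\eta/2}B)\big).$$

By (D.1), $Z=m+O_\prec(K^{-\eta/2}B)$. Combining these estimates with (D.5) proves (b). ∎
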